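# How Much Memory Does Parallel Monitoring of Hyperproperties Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the parallel model of runtime verification, a monitor reads $N$ executions in lockstep and checks them against a HyperLTL formula. For a formula with $k$ quantifiers, the known online algorithm runs one automaton for every $k$-tuple of executions and uses $O(N^k)$ bits. We ask how the memory of an optimal deterministic monitor for a fixed formula can grow with $N$. For universal formulas with $k\ge2$ quantifiers, we show that it is $O(1)$, $\Theta(N)$ or $\Theta(N^k)$, or else lies between $\Omega(N\log N)$ and $O(N^{k-\varepsilon})$ for some $\varepsilon>0$. Among the functions that are computable in linear space and at least $N\log^2N$, we determine exactly which ones are growth rates of such formulas. For example, there is a safety formula with two universal quantifiers whose optimal monitor has $\Theta(N^{\sqrt2})$ bits. Over all formulas with $k\ge2$ quantifiers, the growth exponents are exactly $0$ and the reals in $[1,k]$ that are upper limits of computable sequences of rationals. Finally, constant memory is decidable for universal formulas, whereas linear memory is undecidable already for two universal quantifiers.

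## 1 Introduction

*Hyperproperties* [9] are requirements on sets of executions. The logic HyperLTL [8] expresses them by quantifying over traces. For example, the formula

$$\forall\pi.\forall\pi'.\ (o_\pi\leftrightarrow o_{\pi'})\ \mathsf W\ \neg(i_\pi\leftrightarrow i_{\pi'})$$

states *observational determinism*: two executions agree on their outputs for as long as they agree on their inputs.

Finkbeiner, Hahn, Stenger and Tentrup [12] introduced the *parallel model* for monitoring such formulas, in which $N$ traces arrive together, one position at a time. Their online algorithm turns the body of the formula into an automaton and keeps one instance of it for each $k$-tuple of traces. Their specification analysis removes instances if the body is reflexive, symmetric or transitive.

Observational determinism is not transitive, so quadratically many instances remain. Yet a monitor only has to remember which traces have had equal inputs so far, and this partition takes $O(N\log N)$ bits. This raises the question we study: *which functions of $N$ occur as the optimal memory of a HyperLTL formula?* We count the bits that a deterministic monitor retains between steps in order to give its verdicts, on traces of unrestricted length.

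*Gaps.* For universal formulas there are three gaps (Corollary 1). No growth rate lies strictly between $1$ and $N$, or between $N$ and $N\log N$. Moreover, if the memory is $o(N^k)$, then it is $O(N^{k-\varepsilon})$ for some $\varepsilon>0$. The first gap persists under quantifier alternation (Theorem 3).

*Prescribed memory.* Familiar specifications with two quantifiers have the rates $1$, $N$, $N\log N$ and $N^2$, and one might expect this list to be complete. It is far from complete. For functions that are computable in linear space and at least $N\log^2N$, the only obstructions are the last gap and two monotonicity conditions (Theorem 6). We also determine the set of growth exponents (Corollary 2). The main tool is a rule, modelled on the Tower of Hanoi, by which a universal formula forces the monitored traces to line up as the tape of a Turing machine.

*Specification analysis.* One can decide whether a universal formula has constant memory. In contrast, for $k\ge2$, no algorithm separates the universal formulas with memory $O(N)$ from those with memory $\Theta(N^k)$ (Theorem 7).

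*Structure of this Article.* Section 2 defines the memory of a formula. Section 3 proves the gaps, and Section 4 constructs formulas with prescribed memory. Section 5 treats decidability and the benchmark specifications. We conclude in Section 6.

*Related Work.* The algorithm of [12] is the closest earlier work. Prefix trees [13] and constraint-based monitors [15] reduce storage in practice. Aceto et al. [1] combine one finite monitor per trace with a circuit, for a restricted logic. Bonakdarpour and Finkbeiner [7] classify the complexity of checking a stored log against a formula. We know of no earlier classification of optimal memory as a function of the number of parallel traces.

Our gaps resemble the jumps in the *speeds of hereditary properties*, known for graphs [18, 4, 2] and, for the highest jump, for relational structures [19]. Those theorems apply to the reachable tables of instance states. They do not directly apply to an optimal monitor, which identifies equivalent tables, because this equivalence is not preserved when traces are deleted. We adapt their use of interchangeable vertices and of shattering. To handle the equivalence, we use an argument of Alon, Hanneke, Holzman and Moran [3] on partial concept classes.

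Locally sparse graphs were used to obtain irregular speeds in [5]. Our contribution in Section 4 is to enforce such sparseness with a single formula. Barceló, Figueira and Morvan [6] prove that finite colourability of automatic graphs is undecidable. Their reduction produces shift graphs, whereas we have to compute inside cliques, since all pairs of traces must satisfy the body. Corollary 2 is in the spirit of Meyerovitch's description of the growth exponents of tiling systems [17].

## 2 Runtime Verification in the Parallel Model

We write $[N]=\{1,\dots,N\}$, and logarithms are to base 2. A positive function $h$ is *almost increasing* if there is a constant $A$ with $h(n)\le A\,h(N)$ for all $n\le N$. It is *almost decreasing* if $1/h$ is almost increasing. An integer function is *computable in linear space* if its value at $N$ can be computed in space $O(N)$. Asymptotic constants may depend on the formula.

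### 2.1 HyperLTL

Let $\Sigma=2^{\mathrm{AP}}$. A HyperLTL formula $\varphi$ consists of $k$ quantifiers over trace variables $\pi_1,\dots,\pi_k$, followed by an LTL body $\psi$ over the propositions $a_{\pi_i}$ with $a\in\mathrm{AP}$. It is a $\forall^k$ formula if all quantifiers are universal. We use the finite trace semantics of [12], in which a finite trace $t$ behaves like $t\emptyset^\omega$.

The $k$-tuples of equally long finite traces that satisfy $\psi$ form a regular language over $\Sigma^k$. We fix a complete deterministic automaton for it, with state set $Q$, and call it the *template*. Section 3 holds for an arbitrary template, so it does not depend on the choice of semantics.

For $\forall^k$ formulas we use two facts throughout. Subsets of models are models, and every violating set has a violating subset of at most $k$ traces.

### 2.2 Memory

A *history* on a finite nonempty index set $I$ is a family $u=(u_i)_{i\in I}$ of finite traces of equal length, that is, a word over $\Sigma^I$. Different indices may carry the same trace. We write $u\vDash\varphi$ if the set of its traces satisfies $\varphi$. The *residual* of $u$ is

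$$R(u)=\{v\in(\Sigma^I)^*\mid uv\vDash\varphi\}.$$

**Definition 1.** Let $S_\varphi(N)$ be the number of residuals of histories on $[N]$. The *memory* of $\varphi$ is $M_\varphi(N)=\log S_\varphi(N)$.

By the Myhill–Nerode theorem, $S_\varphi(N)$ is the least number of states of a deterministic monitor that reports after every step whether the $N$ traces satisfy $\varphi$.

For $\bar\imath\in I^k$, let $q_u(\bar\imath)$ be the state of the template after reading the traces of $u$ indexed by $\bar\imath$. The table $q_u$, which the algorithm of [12] maintains, determines $R(u)$. Hence $M_\varphi(N)\le N^k\log|Q|$, and $S_\varphi$ is computable.

Let $K(\bar\imath,q)$ be the set of histories whose traces indexed by $\bar\imath$ are accepted from the state $q$. For a $\forall^k$ formula,

$$R(u)=\bigcap_{\bar\imath\in I^k}K(\bar\imath,q_u(\bar\imath)).\tag{1}$$

**Lemma 1.** *$M_\varphi$ is non-decreasing. If $\varphi$ is a $\forall^k$ formula and $k\le n\le N$, then $M_\varphi(N)\le(3kN/n)^kM_\varphi(n)$.*

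*Proof.* Duplicating the last trace preserves all verdicts, so it keeps different residuals different. For the second claim, divide $[N]$ into at most $3kN/n$ blocks of size at most $\lfloor n/k\rfloor$. Every $k$-tuple lies in a union of $k$ blocks. By (1), $R(u)$ is determined by the residuals of the restrictions of $u$ to these unions. There are at most $(3kN/n)^k$ unions, each of size at most $n$. ∎

## 3 Gaps in the Memory Requirement

### 3.1 Roles

Let $v^{ab}$ be the history $v$ with the traces at the indices $a$ and $b$ exchanged.

**Definition 2.** Two indices $a,b$ have the same *role* in $u$ if $v\in R(u)$ implies $v^{ab}\in R(u)$ for all $v$. Let $\rho_\varphi\in\mathbb N\cup\{\infty\}$ be the supremum of the number of roles over all histories.

Having the same role is an equivalence relation, because the permutations that preserve $R(u)$ form a group.

**Lemma 2.** *Let $\varphi$ be a $\forall^k$ formula with $\rho_\varphi\ge r$. Then some history on at most $kr^2$ indices has at least $r$ roles, and $S_\varphi(N)\ge r^{N-(k+1)r^2}$.*

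*Proof.* Let the indices $1,\dots,r$ have different roles in $u$. For each pair $a,b$ of them, choose $v$ with $uv\vDash\varphi$ and $uv^{ab}\nvDash\varphi$, and choose at most $k$ indices that witness the violation. Restrict all these histories to the set $I$ consisting of $[r]$ and the witnesses. Then $|I|\le kr^2$, and both verdicts are preserved for every pair. This proves the first claim.

For the second claim we may assume $N\ge(k+1)r^2$. Extend $u$ by one *spare* copy of each of $u_1,\dots,u_r$, and let $J$ be the set of the remaining $N-|I|-r$ indices. For $c\colon J\to[r]$, let $u^c$ be the extension that carries $u_{c(j)}$ at each $j\in J$. We show that these histories have different residuals.

Suppose that $c(j_0)=a\ne b=c'(j_0)$. Take the continuation $v$ chosen for $a,b$, and let $T$ consist of the traces of $uv$ and the trace $u_bv_a$. In both of the following cases, the indices in $I$ are continued by $v$.

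- Case $T\nvDash\varphi$. Continue each spare copy of $u_d$ by $v_d$, and each $j\in J$ by $v_{c(j)}$. Then $u^c$ yields exactly the traces of $uv$, which satisfy $\varphi$. The history $u^{c'}$ yields a superset of $T$, which does not.
- Case $T\vDash\varphi$. Continue the spare copy of $u_b$ by $v_a$, every other spare copy of $u_d$ by $v_d$, and each $j\in J$ by $v_{c'(j)}$. Then $u^{c'}$ yields exactly $T$. The history $u^c$ yields a set containing all traces of $uv^{ab}$, which violates $\varphi$. ∎

**Theorem 1.** *Let $\varphi$ be a $\forall^k$ formula. If $\rho_\varphi$ is finite, then $M_\varphi(N)=N\log\rho_\varphi+O(1)$. Otherwise, $M_\varphi(N)=\Omega(N\log N)$.*

*Proof.* The lower bounds follow from Lemma 2, with $r=\rho_\varphi$ and $r=\lfloor N^{1/3}\rfloor$, respectively.

Let $\rho=\rho_\varphi$ be finite, and describe the roles in $u$ by a map $[N]\to[\rho]$. The group $G$ of permutations that preserve this map is generated by exchanges within roles, so it preserves $R(u)$. By (1), $R(u)$ is therefore the intersection of the sets $K(\sigma\bar\imath,q_u(\bar\imath))$ over all $\sigma\in G$ and all $\bar\imath$.

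The pairs $(\sigma\bar\imath,q_u(\bar\imath))$ form a union of orbits of $G$ on $[N]^k\times Q$. An orbit is determined by the state, the roles of the $k$ entries, and the equalities among the entries. There are thus at most $|Q|(k\rho)^k$ orbits, and $S_\varphi(N)\le\rho^N2^{|Q|(k\rho)^k}$. ∎

### 3.2 The Gap Below $N^k$

A family of partial functions from $D$ to $\{0,1\}$ *shatters* $X\subseteq D$ if every total function $X\to\{0,1\}$ is the restriction of a member. Two partial functions *conflict* if one is $0$ and the other is $1$ at some point. The next lemma is a form of the disambiguation bound of [3]. We include its short proof.

**Lemma 3.** *Let $\mathcal F$ be a nonempty family of pairwise conflicting partial functions on a set of size $n$. If $\mathcal F$ shatters no set larger than $d$, then $\log|\mathcal F|\le d\log^2(n+1)$.*

*Proof.* Let $s\le(n+1)^d$ be the number of shattered sets. We prove $|\mathcal F|\le(n+1)^{\log s}$ by induction on $s$.

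Let $\mathcal F_{x,c}$ consist of the members with value $c$ at $x$. A set shattered by $\mathcal F_{x,0}$ or $\mathcal F_{x,1}$ avoids $x$ and is shattered by $\mathcal F$. If both shatter it, then $\mathcal F$ also shatters its union with $\{x\}$. So for each $x$ there is a value $c_x$ such that $\mathcal F_{x,c_x}$ shatters at most $s/2$ sets.

At most one member lies outside all the families $\mathcal F_{x,c_x}$, since two such members would not conflict. If $s=1$, these families are empty. Otherwise, $|\mathcal F|\le1+n(n+1)^{\log s-1}\le(n+1)^{\log s}$. ∎

We also use a theorem of Erdős [11]. For fixed $k,t$ and large $n$, every $k$-uniform hypergraph with $n$ vertices and at least $n^{k-1/t^{k-1}}$ edges contains a complete $k$-partite hypergraph with parts of size $t$. Apply this to $k$ disjoint copies of $[N]$. For large $N$, every subset of $[N]^k$ of size at least $(kN)^{k-1/t^{k-1}}$ then contains a product $X_1\times\dots\times X_k$ with all $|X_i|=t$.

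**Theorem 2.** *Let $\varphi$ be a $\forall^k$ formula with $k\ge2$. If $M_\varphi(kt)<t^k$ for some $t\ge1$, then*

$$M_\varphi(N)=O\big(N^{k-1/t^{k-1}}\log^2N\big).$$

*Otherwise, $M_\varphi(N)=\Theta(N^k)$.*

*Proof.* The second claim follows from monotonicity. For the first, choose one history $u$ on $[N]$ for each residual, and define a partial function on $[N]^k\times Q$ by

$$h_u(\bar\imath,q)=\begin{cases}1&\text{if }q=q_u(\bar\imath),\\0&\text{if }R(u)\not\subseteq K(\bar\imath,q).\end{cases}$$

The two cases are exclusive by (1). If $R(u')\not\subseteq R(u)$, then (1) gives a tuple $\bar\imath$ with $R(u')\not\subseteq K(\bar\imath,q_u(\bar\imath))$. Hence the functions conflict pairwise. By Lemma 3, it suffices to show that for large $N$ every shattered set has fewer than $|Q|(kN)^{k-1/t^{k-1}}$ elements.

Otherwise, by the pigeonhole principle and Erdős's theorem, some set $X_1\times\dots\times X_k\times\{q\}$ with all $|X_i|=t$ is shattered. Let $X=\bigcup_iX_i$. Consider histories $u,u'$ that realize different total patterns on this set, say $h_u(\bar\imath,q)=1$ and $h_{u'}(\bar\imath,q)=0$. Pick $v\in R(u')\setminus K(\bar\imath,q)$. Then $v|_X\in R(u'|_X)$, while the tuple $\bar\imath$ shows that $v|_X\notin R(u|_X)$. We obtain $2^{t^k}$ residuals on at most $kt$ indices, a contradiction. ∎

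**Corollary 1.** *For every $\forall^k$ formula with $k\ge2$, exactly one of the following holds:*

1. *$M_\varphi(N)=O(1)$;*
2. *$M_\varphi(N)=N\log\rho+O(1)$ for an integer $\rho\ge2$;*
3. *$M_\varphi(N)=\Omega(N\log N)$ and $M_\varphi(N)=O(N^{k-\varepsilon})$ for some $\varepsilon>0$;*
4. *$M_\varphi(N)=\Theta(N^k)$.*

Negation does not change the memory, so the same holds for existential formulas.

### 3.3 Quantifier Alternation

**Theorem 3.** *For every HyperLTL formula $\varphi$, either $M_\varphi(N)=O(1)$ or $M_\varphi(N)=\Omega(N)$.*

*Proof.* Suppose first that $uv$ and $uv^{ab}$ have different verdicts for some $u,v,a,b$. Let $T$ and $T'$ be their trace sets. Exchanging $v$ and $v^{ab}$ if necessary, we may assume that $T$ and $T\cup T'$ have different verdicts.

Extend $u$ by a set $J$ of indices that carry $u_{c(j)}$, where $c\colon J\to\{a,b\}$ takes the value $a$ exactly $\lfloor|J|/2\rfloor$ times. Given two such maps $c\ne c'$, continue the old indices by $v$ and each $j\in J$ by $v_{c(j)}$. The history for $c$ yields $T$. The history for $c'$ additionally yields both $u_av_b$ and $u_bv_a$, and hence yields $T\cup T'$. So there are $2^{\Omega(|J|)}$ residuals.

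Suppose now that permuting continuations never changes a verdict. Given $u,v$ on $I$, place $u_iv_i$ at each index $(i,j)\in I^2$, and permute the continuations by $(i,j)\mapsto(j,i)$. This shows that $uv$ has the same verdict as the set $\{u_iv_j\mid i,j\in I\}$.

Define $\tau_u(i_1,\dots,i_k)=q_u(i_1,\dots,i_k)$, and for $l<k$ define

$$\tau_u(i_1,\dots,i_l)=\{\tau_u(i_1,\dots,i_l,i)\mid i\in I\}.$$

Evaluate $\varphi$ on the set above, with its first $l$ variables bound to $u_{i_1}v_{j_1},\dots,u_{i_l}v_{j_l}$. By downward induction on $l$, the truth value depends only on $v$, on $j_1,\dots,j_l$, and on $\tau_u(i_1,\dots,i_l)$. Thus $\tau_u()$ determines $R(u)$. It ranges over a finite set that does not depend on $I$. ∎

## 4 Specifications with Prescribed Memory

Fix $k\ge2$ and a *budget* $b\colon\mathbb N_{\ge1}\to\mathbb N$ that is computable in linear space. A $k$-ary relation $E$ on a finite set is *$b$-sparse* if $|E\cap X^k|<b(|X|)$ for every nonempty subset $X$.

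We construct a formula under which the traces build a relation, one tuple at a time. No tuple may be added twice, so the monitor must remember the relation. Before each change, the traces must demonstrate that the relation is within budget, so the monitor never has to remember a large one.

### 4.1 Tilings

A *tile system* consists of a finite set $\Gamma$, relations $H,V\subseteq\Gamma^2$, and subsets $\mathit{Left}$, $\mathit{Right}$, $\mathit{First}$, $\mathit{Last}$, $P_1,\dots,P_k$ of $\Gamma$. We require that $H$-related tiles agree on membership in $\mathit{First}$ and in $\mathit{Last}$, and that $V$-related tiles agree on membership in $\mathit{Left}$.

A *tiling of width $m$* is a finite nonempty sequence of rows in $\Gamma^m$ such that:

- horizontal neighbours are related by $H$, and vertical neighbours by $V$;
- every row begins in $\mathit{Left}$ and ends in $\mathit{Right}$;
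- the first row lies in $\mathit{First}$, and the last row in $\mathit{Last}$.

The tiling *probes* $(j_1,\dots,j_k)\in[m]^k$ if there is a row that has a tile of $P_i$ in column $j_i$ for every $i$.

**Lemma 4.** *From a linear-space machine for $b$ one can construct a tile system such that, for all $m\ge1$ and $E\subseteq[m]^k$, some tiling of width $m$ probes no tuple of $E$ if and only if $|E|<b(m)$.*

*Proof.* Consider a nondeterministic Turing machine confined to $m$ cells. With a large enough alphabet, it can compute $b(m)$ and enumerate $[m]^k$. For each tuple, it either increments a counter, or writes the marks $1,\dots,k$ on the respective cells of the tuple and erases them again. It accepts if the final count is below $b(m)$. An accepting run that marks no tuple of $E$ exists exactly if $|E|<b(m)$.

Apply the standard encoding of accepting runs as tilings whose rows are the successive configurations [10]. Let $P_i$ contain the tiles for cells that carry mark $i$. The agreement conditions are met by adding flags for the first row, the last row and the left column. ∎

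### 4.2 The Formula

We would like to use the traces as the columns of a tiling. The difficulty is that a universal formula can require *at most* one trace to carry a mark, but never *at least* one. Any trace can be deleted from a model, so a tape laid over the traces may have holes, and a computation on such a tape proves nothing. Rule 3 below forces a moment at which there are no holes.

In each step, a trace shows one of five commands, together with data:

- **skip**, with no data;
- **split**, with a bit;
- **add**, with a subset of the marks $1,\dots,k$;
- **move**, with a subset of the marks *mover* and *target*;
- **test**, with one tile or none.

We encode these letters in $\Sigma$, with skip as $\emptyset$, and forbid all other letters. Split and add steps are called *updates*. The past of a history defines the following *registers* on its traces. If the step referred to by "since the last" does not exist, we count from the beginning.

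- $x\equiv y$ holds if $x$ and $y$ showed equal bits in all split steps. If they did not, $x\prec y$ holds if $x$ showed $0$ at the first difference.
- $E(x_1,\dots,x_k)$ holds if, in some add step, $x_i$ showed mark $i$ for every $i$.
- $x\to y$ holds if $x$ has been a mover since the last update, and $y$ was a target in the most recent step in which $x$ was a mover.
- $\mathit{ok}(x)$ holds if $x$ has shown a tile of $\mathit{Left}\cap\mathit{Last}$ since the last update or move step.

A history is *legal* if every step obeys the following rules, where registers are evaluated before the step.

1. All traces show the same command. Unless it is split, traces with $x\equiv y$ show the same letter.
2. In an add or move step, traces $x,y$ that show a common mark satisfy $x\equiv y$.
3. In a move step, $\mathit{ok}(x)$ holds for all $x$. If $y$ is a mover, then $x\to y$ holds for all $x\prec y$.
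4. In an update, $\mathit{ok}(x)$ and $x\to x$ hold for all $x$. In an add step, if $x_i$ shows mark $i$ for every $i$, then $E(x_1,\dots,x_k)$ is false.
5. In a test step, suppose that $x$ shows a tile $\gamma$.
   - If $x\to y$ and $x\not\equiv y$, then $y$ shows a tile $\gamma'$ with $(\gamma,\gamma')\in H$.
   - If $x\to x$, then $\gamma\in\mathit{Right}$.
   - If $\gamma\notin\mathit{First}$, then in the preceding step $x$ showed a tile $\gamma'$ with $(\gamma',\gamma)\in V$.
6. In a test step, if $x_i$ shows a tile of $P_i$ for every $i$, then $E(x_1,\dots,x_k)$ is false.

Every rule is a universal condition on at most $k$ traces. For given traces, it is first-order definable over the ordered positions. Every first-order sentence over $\omega$-words can be translated effectively into an equivalent LTL formula [16, 14]. We thus obtain a $\forall^k$ formula $\varphi_b$ stating that the rules hold at all positions. Its body is a safety property. Appending skip steps never breaks a rule, so a history satisfies $\varphi_b$ exactly if it is legal.

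### 4.3 Correctness

In a legal history, we call the classes of $\equiv$ *vertices*. By Rule 1, and because splits clear $\to$ and $\mathit{ok}$, all registers are well defined on vertices. The relation $\prec$ orders the vertices linearly. By Rule 2, a vertex points to at most one vertex, and a move step changes the pointer of at most one vertex.

**Lemma 5.** *If there are $m$ vertices just before an update in a legal history, then at that time $E$ contains fewer than $b(m)$ tuples of vertices.*

*Proof.* Consider the period from the previous update, or from the beginning, up to this update. During this period, $E$ and the vertices $x_1\prec\dots\prec x_m$ are fixed. A *time* is a moment between two steps.

*Claim.* Let $2\le j\le m$. Suppose that at time $s$ all of $x_1,\dots,x_{j-1}$ point to $x_j$, and that at an earlier or later time $s'$ the vertex $x_{j-1}$ does not. Then $x_1\to x_2\to\dots\to x_j$ holds at some time between $s$ and $s'$, inclusive.

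We use induction on $j$. For $j=2$, take the time $s$. For $j>2$, walk from $s$ towards $s'$, and stop at the time $s''$ just before the pointer of $x_{j-1}$ first changes on this walk. Then $x_{j-1}\to x_j$ holds throughout the interval between $s$ and $s''$.

The time $s''$ is adjacent to a step in which $x_{j-1}$ is the mover. By Rule 3, all of $x_1,\dots,x_{j-2}$ point to $x_{j-1}$ before that step, and hence also after it. In particular, they do so at $s''$. At time $s$, however, $x_{j-2}$ points to $x_j$. The induction hypothesis, applied to $s''$ and $s$, proves the claim.

At the end of the period, every vertex points to itself by Rule 4. Just after the last move of $x_m$, all other vertices point to $x_m$, and $x_m\to x_m$ holds from then on. By the claim, there is a time at which

$$x_1\to x_2\to\dots\to x_m\to x_m.$$

For $m=1$, this holds at the end of the period.

These pointers persist throughout the surrounding maximal stretch of test and skip steps. The stretch is followed by a move or an update, which requires $\mathit{ok}(x_1)$. So $x_1$ shows a tile of $\mathit{Left}\cap\mathit{Last}$ in some step of the stretch. By Rule 5, the vertices $x_1,\dots,x_m$ show a full $H$-consistent row in this step. The row ends in $\mathit{Right}$ and lies in $\mathit{Last}$.

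Either all tiles of the row lie in $\mathit{First}$, or none does. In the second case, the preceding step is a test step with a $V$-compatible full row. That row is again $H$-consistent, begins in $\mathit{Left}$ and ends in $\mathit{Right}$. Going back in this way, we eventually reach a row in $\mathit{First}$ and obtain a tiling of width $m$. By Rule 6, it probes no tuple of $E$. Lemma 4 gives the bound. ∎

**Lemma 6.** *Suppose that a legal history is empty or ends in an update, and that $E$ is $b$-sparse on its vertices. Then the history has a legal extension by test and move steps after which $\mathit{ok}(x)$ and $x\to x$ hold for all $x$.*

*Proof.* Let the vertices be $x_1\prec\dots\prec x_m$. For $z\succ x_j$, the following procedure makes $x_1,\dots,x_j$ point to $z$. For $j=0$, it does nothing.

$$\mathrm{Hanoi}(j,z):\qquad\mathrm{Hanoi}(j-1,x_j);\quad\text{move }x_j\text{ with target }z;\quad\mathrm{Hanoi}(j-1,z).$$

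For $j=m,\dots,1$, run $\mathrm{Hanoi}(j-1,x_j)$ and then move $x_j$ with target $x_j$. All moves satisfy the pointer condition of Rule 3. In the end, every vertex points to itself.

Before every move, and once more at the end, we establish $\mathit{ok}(y)$ for each vertex $y$ in turn. Follow the pointers from $y$ until a vertex points to itself or nowhere. No pointer leads to a smaller vertex, so this gives a simple path $X$. Since $|E\cap X^k|<b(|X|)$, Lemma 4 provides a tiling with columns indexed by $X$ that probes no tuple of $E$. The vertices of $X$ show this tiling row by row, while the others show no tile. This obeys Rules 5 and 6 and sets $\mathit{ok}(y)$. ∎

**Theorem 4.** *The formula $\varphi_b$ has the following properties.*

*(a) $S_{\varphi_b}(N)$ is at least the number of $b$-sparse relations on $[N]$.*

*(b) $M_{\varphi_b}(N)=O\big((N+\max_{m\le N}b(m))\log N\big)$.*

*(c) If $b(m)=0$ for all large $m$, then $M_{\varphi_b}(N)=O(N)$.*

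*Proof.* (a) Let $F\subseteq[N]^k$ be $b$-sparse. Then all subsets of $F$ are $b$-sparse, and so is the empty relation on any set of at most $N$ vertices. Use splits to make the $N$ traces distinct vertices, and then add the tuples of $F$ one by one. Apply Lemma 6 before each update and at the end. After the resulting history, a step that adds $\bar\imath$ is legal exactly if $\bar\imath\notin F$. So its residual determines $F$.

(b) Illegal histories have the empty residual. The residual of a legal history is determined by its registers and its last step. With $m$ vertices, there are at most $m^N$ choices for $\equiv$ and $\prec$, at most $(m+1)^m$ for the pointers, and $2^{O(N)}$ for $\mathit{ok}$ and the last step.

If there has been no update, then $m=1$ and $E$ is empty. Otherwise, let $m'$ be the number of vertices just before the last update. By Lemma 5, there were then fewer than $b(m')$ tuples. An add step creates at most one tuple, and a split divides each vertex into at most two. Hence

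$$b(m')\ge1,\qquad m\le2m',\qquad|E|\le2^kb(m').$$

Listing the tuples of $E$ takes $O(b(m')\log N)$ bits, which proves (b).

(c) Here $b(m')\ge1$ bounds $m'$, and hence $m$, by a constant. The same count gives $2^{O(N)}$ residuals. ∎

### 4.4 Growth Rates

**Theorem 5.** *Let $k\ge2$, and let $f\colon\mathbb N_{\ge1}\to\mathbb N_{\ge1}$ be almost increasing and computable in linear space. Suppose that one of the following holds for some $\varepsilon>0$:*

*(A) $f(N)=\Omega(N\log N)$, and $f(N)/N^{k-\varepsilon}$ is almost decreasing.*

*(B) $f(N)=\Omega(N\log^2N)$ and $f(N)=O(N^{k-\varepsilon})$, and $f(N)/N^k$ is almost decreasing.*

*Then some $\forall^k$ formula with a safety body has memory $\Theta(f)$.*

*Proof.* Let $g(N)=\lceil f(N)/\lceil\log2N\rceil\rceil$, and let $b=Cg$ for an integer $C$ chosen below. We show that $\varphi_b$ has memory $\Theta(f)$.

*Upper bound.* For $N^{1/k}\le m\le N$, we have $g(m)\log N=O(f(m))=O(f(N))$. For $m<N^{1/k}$, we have $g(m)=O(m^k)=O(N)$. So Theorem 4(b) gives $O(f(N))$.

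*Lower bound.* Under either hypothesis, $g(N)=O(N^{k-\varepsilon})$. For large $N$, choose $E\subseteq[N]^k$ uniformly among the sets of size $g(N)$. Fix $X\subseteq[N]$ of size $s\ge1$, and put

$$\ell=Cg(s),\qquad\lambda=\frac{g(N)\,s^k}{g(s)\,N^k}.$$

The probability that $|E\cap X^k|\ge\ell$ is at most

$$\binom{g(N)}{\ell}(s/N)^{k\ell}\le(e\lambda/C)^\ell.\tag{2}$$

There are constants $A$ and $0<\delta\le1$, independent of $s$, $N$ and $C$, such that $g(s)\ge\delta s$ and at least one of the following holds:

- (i) $\lambda\le A(s/N)^\delta$;
- (ii) $\lambda\le A$ and $g(s)\ge\delta s\log N$.

Indeed, under (A), $g(N)/N^{k-\varepsilon}$ is almost decreasing, which gives (i). Under (B), $g(N)/N^k$ is almost decreasing, so $\lambda$ is bounded. If $s\ge N^{\varepsilon/(2k)}$, then $g(s)=\Omega(s\log2s)$ gives (ii). If $s$ is smaller, then $\lambda=O(N^{-\varepsilon/2})$ gives (i).

Choose $C\ge\max(2eA,5/\delta^2)$. In case (i), we have $e\lambda/C\le\frac12(s/N)^\delta$ and $\ell\ge5s/\delta$. In case (ii), we have $e\lambda/C\le\frac12$ and $\ell\ge s(4+\log N)$. In both cases, (2) is at most $(s/(16N))^s$.

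There are at most $(eN/s)^s$ sets of size $s$. So $E$ fails to be $b$-sparse with probability at most $\sum_{s\ge1}(e/16)^s<\frac12$. By Theorem 4(a),

$$S_{\varphi_b}(N)\ge\frac12\binom{N^k}{g(N)}\ge\frac12\left(\frac{N^k}{g(N)}\right)^{g(N)}=2^{\Omega(f(N))}.\qquad∎$$

**Example 1.** By (A), each of $N\log N\log\log N$, $N\log^2N$, $N^{\sqrt2}$ and $N^{3/2}$ is the growth rate of a $\forall^2$ formula. By Corollary 1, none of $\log N$, $N\log\log N$ and $N^2/\log N$ is.

**Theorem 6.** *Let $k\ge2$, and let $f\colon\mathbb N_{\ge1}\to\mathbb N_{\ge1}$ be computable in linear space with $f(N)=\Omega(N\log^2N)$. Some $\forall^k$ formula has memory $\Theta(f)$ if and only if*

1. *$f$ is almost increasing,*
2. *$f(N)/N^k$ is almost decreasing, and*
3. *either $f(N)=\Theta(N^k)$, or $f(N)=O(N^{k-\varepsilon})$ for some $\varepsilon>0$.*

*Proof.* Necessity follows from Lemma 1 and Theorem 2. If $f(N)=\Theta(N^k)$, take $b(m)=m^k+1$. Then every relation is $b$-sparse, and Theorem 4(a) gives $M_{\varphi_b}(N)\ge N^k$, which matches the general upper bound. The other case is Theorem 5(B). ∎

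The *exponent* of $\varphi$ is $\limsup_{N\to\infty}\log(1+M_\varphi(N))/\log N$.

**Corollary 2.** *Let $k\ge2$. The exponents of HyperLTL formulas with $k$ quantifiers are exactly $0$ and the reals in $[1,k]$ that are upper limits of computable sequences of rationals. All of them are attained by $\forall^k$ formulas.*

*Proof.* Necessity follows from Theorem 3, the bound $O(N^k)$, and the computability of $S_\varphi$. A valid formula has exponent $0$, and Theorem 6 gives the exponent $k$.

Let $\alpha=\limsup_j\alpha_j\in[1,k)$ for a computable sequence of rationals $\alpha_j$. Choose rationals $\beta,\gamma$ with $\alpha<\beta<\gamma<k$. By truncation, we may assume $1\le\alpha_j\le\beta$. Let $t_1<t_2<\cdots$ be the times at which a fixed machine finishes printing $\alpha_1,\alpha_2,\dots$. Define

$$p_j(n)=\alpha_jt_j-\gamma\max(0,t_j-n),\qquad p(n)=\max\big(0,\sup\nolimits_jp_j(n)\big).$$

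Only the terms with $t_j\le\gamma n/(\gamma-\beta)$ can be positive, so $p(n)$ is computable in time polynomial in $n$. Also, $0\le p(n+1)-p(n)\le\gamma$. Therefore

$$f(N)=N\lceil\log2N\rceil+2^{\lceil p(\lfloor\log N\rfloor)\rceil}$$

satisfies the hypotheses of Theorem 5(A) with $\varepsilon=k-\gamma$. Finally, $p_j(n)\le\alpha_j\min(n,t_j)$, with equality at $n=t_j$. Hence $\limsup_np(n)/n=\alpha$, and the resulting formula has exponent $\alpha$. ∎

## 5 Specification Analysis

### 5.1 Decidability

**Theorem 7.** *Let $k\ge2$. For $\forall^k$ formulas, it is decidable whether $M_\varphi(N)=O(1)$. The properties $M_\varphi(N)=O(N)$ and $M_\varphi(N)=o(N^k)$ are $\Sigma^0_1$-complete. They remain undecidable under the promise that the memory is either $O(N)$ or $\Theta(N^k)$.*

*Proof.* For a given $r$, we can decide whether $\rho_\varphi\ge r$. By Lemma 2, it suffices to inspect the residuals on at most $kr^2$ indices, and these are finitely many effectively regular languages. By Theorem 1, the memory is $O(1)$ exactly if $\rho_\varphi<2$, and it is $O(N)$ exactly if $\rho_\varphi<r$ for some $r$. By Theorem 2, it is $o(N^k)$ exactly if $M_\varphi(kt)<t^k$ for some $t$. This proves the upper bounds.

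For hardness, take a Turing machine started on the empty tape. Let $b(m)=m^k+1$ if it is still running after $m$ steps, and $b(m)=0$ otherwise. If the machine halts, then $\varphi_b$ has memory $O(N)$ by Theorem 4(c). If it does not, then $\varphi_b$ has memory $\Theta(N^k)$ by Theorem 4(a). ∎

### 5.2 Benchmark Specifications

The table gives the memory of four $\forall^2$ specifications considered in [12], and of one further example.

| Specification | Memory |
|---|---|
| Equality, $\mathsf G(a_\pi\leftrightarrow a_{\pi'})$ | $O(1)$ |
| Conference management | $N+O(1)$ |
| Observational determinism | $\Theta(N\log N)$ |
| Hamming distance of an encoder | $\Theta(N\log N)$ |
| Monotonicity, $\mathsf G(i_\pi\to i_{\pi'})\to\mathsf G(o_\pi\to o_{\pi'})$ | $\Theta(N^2)$ |

*Equality.* A violation flag suffices.

*Conference management.* The first letter of a trace identifies it as an author or a committee member. From then on, every submission by an author must be visible to all members one step later, and the members must agree on what is visible. The monitor stores one bit per trace and a constant number of flags. Authors and members have different roles, so Lemma 2 gives the lower bound.

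*Observational determinism.* The monitor stores a violation flag and the partition of the traces by their inputs. Every partition is reachable. Raising the output on a set of traces, with all inputs equal, is allowed exactly if the set is a union of blocks. So different partitions have different residuals.

*Hamming distance.* Traces with different inputs must have outputs that differ in at least $d$ positions, for a fixed $d\ge1$. It suffices to store the partition by inputs and the output distances capped at $d$. Take a spanning forest of the graph that joins traces at distance below $d$. For each edge of the forest, record where and in which bits its endpoints differ. At most $dN$ positions occur, so after renumbering them this takes $O(N\log N)$ bits. The record determines all distances within a tree, and distances between trees are at least $d$.

For the lower bound, give all traces the same inputs. Let the outputs be equal within the blocks of a partition and at least $d$ apart across blocks. Raising an input on a set of traces is then allowed exactly if the set is a union of blocks.

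*Monotonicity.* Let $h=\lfloor N/2\rfloor$, and consider histories of length $h$ without outputs. For $a\in[h]$, the trace $x_a$ has an input only at position $a$. The traces $y_1,\dots,y_h$ have arbitrary inputs. Append one step with an input on $x_a$ and $y_c$ only, and an output on $x_a$ only. This violates the formula exactly if $y_c$ had an input at position $a$. So the monitor needs $h^2$ bits.

## 6 Conclusion

We have studied how the memory of an optimal deterministic monitor grows with the number of parallel traces. Universal formulas exhibit three gaps. From $N\log^2N$ upwards, every function computable in linear space that respects the last gap and the two monotonicity conditions is a growth rate. Constant memory can be recognized from a universal specification, but linear memory cannot.

Two questions remain open. For functions that are $\Omega(N\log N)$ but not $\Omega(N\log^2N)$, Theorem 5 gives a sufficient condition but no characterization. We also do not know whether the second and third gaps survive quantifier alternation.

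## References

1. L. Aceto, A. Achilleos, E. Anastasiadi, A. Francalanza. Monitoring hyperproperties with circuits. FORTE 2022.
2. N. Alon, J. Balogh, B. Bollobás, R. Morris. The structure of almost all graphs in a hereditary property. J. Combin. Theory B 101, 2011.
3. N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.
4. J. Balogh, B. Bollobás, D. Weinreich. The speed of hereditary properties of graphs. J. Combin. Theory B 79, 2000.
5. J. Balogh, B. Bollobás, D. Weinreich. The penultimate rate of growth for graph properties. European J. Combin. 22, 2001.
6. P. Barceló, D. Figueira, R. Morvan. Undecidability of colorability for automatic graphs and its consequences for separability problems. arXiv:2612.50703.
7. B. Bonakdarpour, B. Finkbeiner. The complexity of monitoring hyperproperties. CSF 2018.
8. M. R. Clarkson, B. Finkbeiner, M. Koleini, K. K. Micinski, M. N. Rabe, C. Sánchez. Temporal logics for hyperproperties. POST 2014.
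9. M. R. Clarkson, F. B. Schneider. Hyperproperties. J. Computer Security 18, 2010.
10. P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, 1997.
11. P. Erdős. On extremal problems of graphs and generalized graphs. Israel J. Math. 2, 1964.
12. B. Finkbeiner, C. Hahn, M. Stenger, L. Tentrup. Monitoring hyperproperties. arXiv:1807.00758.
13. B. Finkbeiner, C. Hahn, M. Stenger, L. Tentrup. Efficient monitoring of hyperproperties using prefix trees. arXiv:2101.07109.
14. D. Gabbay, A. Pnueli, S. Shelah, J. Stavi. On the temporal analysis of fairness. POPL 1980.
15. C. Hahn, M. Stenger, L. Tentrup. Constraint-based monitoring of hyperproperties. TACAS 2019.
16. H. Kamp. *Tense Logic and the Theory of Linear Order*. PhD thesis, UCLA, 1968.
17. T. Meyerovitch. Growth-type invariants for $\mathbb Z^d$ subshifts of finite type and arithmetical classes of real numbers. Invent. Math. 184, 2011.
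18. E. R. Scheinerman, J. Zito. On the size of hereditary classes of graphs. J. Combin. Theory B 61, 1994.
19. C. Terry. $\mathrm{VC}_\ell$-dimension and the jump to the fastest speed of a hereditary $\mathcal L$-property. arXiv:1701.00470.
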